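\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\F{\mathcal{F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{Uniform $q$-colorings of Bethe lattices are factors of i.i.d.\\ down to $q=(1+o(1))\,b/\ln b$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the uniform (free) $q$-coloring of the $(b+1)$-regular Bethe lattice, mainly in the range $q\le b$, where strong spatial mixing fails. For all sufficiently large $q$ and all $b\le q(\ln q-3\ln\ln q)$ we prove that this coloring is a factor of i.i.d.: it can be sampled exactly from independent vertex labels by a rule that commutes with the automorphisms of the lattice. Together with a theorem of Rahman and Vir\'ag, this places the threshold at $q=(1+o(1))b/\ln b$ as $b\to\infty$. In the same range we prove that strong spatial mixing holds in mean square, for every set of fixed vertices, provided that their colors are drawn from the measure itself. Both results come from an $\ell_2$ contraction of the sum-product algorithm.
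\end{abstract}

\section{Introduction}

Let $\widehat T^b=(V,E)$ be the infinite $(b+1)$-regular tree, or Bethe lattice, with $b\ge2$. The \emph{uniform $q$-coloring} of $\widehat T^b$ is the measure $\mu$ on $[q]^V$ whose restriction to each finite subtree is uniform on the proper colorings of that subtree. It is the Gibbs measure with free boundary conditions. One can sample it by choosing a root and coloring outwards, but then every vertex needs to know where the root is. The question of this paper is whether $\mu$ can be sampled locally, with all vertices following the same rule.

\begin{definition}
A measure on $[q]^V$ is a \emph{factor of i.i.d.} if it is the law of $\varphi(Z)$, where $Z=(Z_v)_{v\in V}$ are independent and identically distributed labels in a standard Borel space and $\varphi$ is a measurable map with $\varphi(gZ)=g\varphi(Z)$ almost surely, for every automorphism $g$ of $\widehat T^b$.
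\end{definition}

In such a sample, the color of a vertex can be computed from the labels within distance $r$ of it, with an error probability that tends to $0$ as $r\to\infty$.

The usual route to local sampling and counting is \emph{strong spatial mixing}. Write $p_v^{\sigma_U}$ for the law of the color of $v$, given that a set $U$ is colored according to $\sigma$. Strong spatial mixing asks that $p_v^{\sigma_U}$ and $p_v^{\phi_U}$ be close whenever $\sigma_U$ and $\phi_U$ differ only far from $v$. Ge and \v{S}tefankovi\v{c}~\cite{GS} proved it on $\widehat T^b$ for $q\ge1+\lceil1.764b\rceil$, and for $q=4$, $b=2$, by showing that the sum-product algorithm contracts. The bound was lowered to about $1.59b$ in~\cite{EGHSV} and to $b+4$ in~\cite{CLMM}. An announcement by D'Ambrosio of the bound $b+2$, which is the uniqueness threshold~\cite{Jon}, is reported in~\cite{Dist}.

This route ends at $b+2$. If $q\le b+1$, then fixing $q-2$ neighbors of every vertex on a path leaves only two colors for the path, and correlations along it do not decay at all. To our knowledge $\mu$ has not been shown to be a factor of i.i.d.\ for any $q\le b$. We show that it remains one with a factor $\ln b$ fewer colors.

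\begin{theorem}\label{thm:factor}
There is an absolute constant $q_0$ such that, if
\begin{equation}\label{eq:range}
q\ge q_0\qquad\text{and}\qquad 2\le b\le q(\ln q-3\ln\ln q),
\end{equation}
then the uniform $q$-coloring of $\widehat T^b$ is a factor of i.i.d.
\end{theorem}

Rahman and Vir\'ag~\cite{RV} proved that a factor of i.i.d.\ independent set in $\widehat T^b$ has density at most $(1+o(1))(\ln b)/b$ as $b\to\infty$. A color class of $\mu$ has density $1/q$, so Theorem~\ref{thm:factor} is asymptotically optimal.

\begin{corollary}
For every $\varepsilon>0$ and all sufficiently large $b$, the uniform $q$-coloring of $\widehat T^b$ is a factor of i.i.d.\ if $q\ge(1+\varepsilon)b/\ln b$, and is not one if $2\le q\le(1-\varepsilon)b/\ln b$.
\end{corollary}

Thus, to first order, local rules can produce the uniform coloring whenever they can produce any proper coloring.

Our second result is the form of strong spatial mixing that survives in this range. The positions of the fixed vertices are still arbitrary. Only their colors are random.

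\begin{theorem}\label{thm:ssm}
Assume~\eqref{eq:range}. Let $o\in V$ and $\emptyset\ne\Delta\subseteq U\subseteq V\setminus\{o\}$. Draw $\sigma$ from $\mu$, and draw $\phi$ from $\mu$ conditioned on agreeing with $\sigma$ on $U\setminus\Delta$. Then
$$
\E\,\bigl\|p_o^{\sigma_U}-p_o^{\phi_U}\bigr\|_2^2\le(\ln q)\,e^{-\dist(o,\Delta)}.
$$
\end{theorem}

When $U=\Delta$ is a sphere around $o$, this is non-reconstruction. That property is known for $b\le(1-o(1))q\ln q$~\cite{BVVW,Sly} and fails for $b\ge(1+o(1))q\ln q$~\cite{MP,Sly}, so the range in Theorem~\ref{thm:ssm} is also optimal to first order. We do not determine the second-order term in either threshold, and we have not tried to make $q_0$ small.

The closest earlier results concern the free Ising model on regular trees. Lyons~\cite{Lyons} asked when it is a factor of i.i.d. Nam, Sly and Zhang~\cite{NSZ} went beyond the uniqueness threshold using a system of stochastic differential equations, and the exact threshold was obtained in~\cite{OAI}. For colorings, recent work treats approximate sampling on sparse random graphs by simulated annealing, for $q\ge d/\log d$ with large degree $d$~\cite{Anneal}. Approximate sampling by belief propagation with revealed vertices is studied in~\cite{Mask}, whose non-reconstruction analysis should be compared with Theorem~\ref{thm:ssm}. Approximations do not by themselves give a factor, since a weak limit of factors of i.i.d.\ need not be one~\cite{HV}.

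As in~\cite{NSZ}, our sampler is an instance of Eldan's stochastic localization~\cite{Eldan}. We run it on one sparse set of vertices at a time, in the manner of decimation guided by belief propagation. We bound the derivative of the sampling map by covariance matrices, as Mikulincer and Shenfeld do in~\cite{MS}, and our $\ell_2$ estimate for one step of the sum-product algorithm is a variant of the one in~\cite{CLMM}. The main difficulty is that for $q\le b+1$ the covariance matrices are not bounded over all conditionings, as the two-colored path shows. We prove that the places where contraction fails are sparse at all times simultaneously, and we absorb them into a random metric on the tree.

From now on we assume~\eqref{eq:range} and write $L=\ln q$. We use without comment that $L$ is large and that $b+1\le q^2$.

\section{The sum-product algorithm with observations}\label{sec:sp}

Let $T$ be a finite subtree of $\widehat T^b$, and give each vertex a weight $w_v:[q]\to[0,\infty)$. Let $\nu$ be the probability measure on proper colorings $x$ of $T$ proportional to $\prod_vw_v(x_v)$, assuming that the total weight is positive. For adjacent $u$ and $v$, the \emph{message} $p_{u\to v}$ is the law of the color of $u$ after the edge $uv$ is deleted. The messages obey the sum-product recursion
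$$
p_{v\to u}(c)\ \propto\ w_v(c)\prod_{u'\sim v,\ u'\ne u}\bigl(1-p_{u'\to v}(c)\bigr).
$$
(The messages of~\cite{GS} are the vectors $(1-p_{u\to v})/(q-1)$.) Put
$$
a_v=\sum_{c\in[q]}\ \prod_{u\sim v}\bigl(1-p_{u\to v}(c)\bigr).
$$
This is the expected number of colors left for $v$ when its neighbors are colored independently according to their messages. The $\ell_1$ contraction factor in~\cite{GS} is of order $b/a_v$. In $\ell_2$ the factor $b$ disappears.

\begin{lemma}\label{lem:contract}
Let $X\sim\nu$. If $w_v\equiv1$ and $a_v\ge2$, then for all functions $g_u:[q]\to\R$,
$$
\Var\Bigl(\sum_{u\sim v}\E[g_u(X_u)\mid X_v]\Bigr)\le\frac6{a_v}\sum_{u\sim v}\Var g_u(X_u).
$$
\end{lemma}

\begin{proof}
Write $p_u=p_{u\to v}$ and let $\pi_v,\pi_u$ be the marginals of $\nu$. Then $\pi_v(c)=a_v^{-1}\prod_u(1-p_u(c))$. Add constants so that $g_u$ has mean zero under $p_u$. For $\pi_v(c)>0$ we get
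$$
\E[g_u(X_u)\mid X_v=c]=-\frac{p_u(c)g_u(c)}{1-p_u(c)}.
$$
By Cauchy--Schwarz, the variance in the statement is at most
\begin{equation}\label{eq:cs}
\sum_{c:\,\pi_v(c)>0}\Bigl(\pi_v(c)\sum_u\frac{p_u(c)}{1-p_u(c)}\Bigr)\Bigl(\sum_u\frac{p_u(c)g_u(c)^2}{1-p_u(c)}\Bigr).
\end{equation}
The first bracket is $1/a_v$ times the probability that exactly one of the independently colored neighbors has color $c$. Hence it is at most $1/a_v$.

Next, let $g$ have mean zero under a distribution $p$. For every $c$,
$$
p(c)^2g(c)^2=\Bigl(\sum_{c'\ne c}p(c')g(c')\Bigr)^2\le(1-p(c))\bigl(\Var_pg-p(c)g(c)^2\bigr),
$$
which gives $p(c)g(c)^2\le(1-p(c))\Var_pg$. Use this for the color with $p(c)>1/2$, if there is one, and use $1-p(c)\ge1/2$ for the others. We obtain
$$
\sum_{c:\,p(c)<1}\frac{p(c)g(c)^2}{1-p(c)}\le3\Var_pg.
$$
So~\eqref{eq:cs} is at most $(3/a_v)\sum_u\Var_{p_u}g_u$. Finally, $p_{v\to u}(c)\le1/a_v\le1/2$, and therefore $\pi_u(c)\ge p_u(c)(1-p_{v\to u}(c))\ge p_u(c)/2$. This implies $\Var_{p_u}g_u\le2\Var_{\pi_u}g_u$.
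\end{proof}

Our weights will be the likelihoods of observations of a random coloring. Let $T$ be a ball in $\widehat T^b$, rooted at its center $o$, and let $X$ be a uniform proper coloring of $T$. Give each vertex one of the types \emph{pinned}, \emph{free} and \emph{active}. The types are independent of each other and of $X$. Their laws may vary from vertex to vertex, subject only to
\begin{equation}\label{eq:active}
\P(v\text{ is active})\le e^{-L^3}.
\end{equation}
At time $t\ge0$ we have observed the types, the colors of the pinned vertices, and, for every active $v$, the path
\begin{equation}\label{eq:obs}
Y_v(s)=s\,e_{X_v}+B_v(s),\qquad 0\le s\le t.
\end{equation}
Here $e_1,\dots,e_q$ is the standard basis of $\R^q$ and the $B_v$ are standard Brownian motions in $\R^q$, independent of each other and of everything else. We call this an \emph{observation scheme}.

By Bayes' rule, the conditional law $\nu_t$ of $X$ at time $t$ has the form considered above. The weight $w_v$ is the indicator of $X_v$ if $v$ is pinned, is identically $1$ if $v$ is free, and is $c\mapsto\exp(Y_v(t)_c)$ if $v$ is active. Let $a_v(t)$ be the corresponding value of $a_v$.

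\begin{definition}
A vertex $v$ is \emph{bad} if it is active or if $a_v(t)<L^2$ for some $t\ge0$. Otherwise it is \emph{good}. Let $K$ be the largest size of a connected set $H\ni o$ that contains at least $|H|/(3L)$ bad vertices, with $K=0$ if there is no such set.
\end{definition}

\begin{lemma}\label{lem:sparse}
In every observation scheme, $\P(K\ge n)\le q^{-6n}$ for all $n\ge1$. In particular $\E e^{2K}\le2$.
\end{lemma}

\begin{proof}
Fix a connected set $H\ni o$ of size $n$. For $v\in H$, let $N_v$ be the set of its neighbors in $T\setminus H$, and put
$$
a_v^H(t)=\sum_c\prod_{u\in N_v}\bigl(1-p_{u\to v}(c)\bigr),
$$
with the messages of time $t$. Each message has total mass $1$, so
\begin{equation}\label{eq:deg}
a_v(t)\ge a_v^H(t)-\deg_H(v).
\end{equation}

\begin{claim}\label{clm:doob}
$\P\bigl(a_v^H(t)<2L^2\text{ for some }t\bigr)\le2e^{-L^3/16}$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{clm:doob}]
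Let $A$ be the number of colors that $X$ does not use on $N_v$. Let $\mathcal G_t$ be generated by the observations, up to time $t$, in the branches that leave $v$ through $N_v$. Write $a=a_v^H(t)$ and $\Pi=\bigotimes_{u\in N_v}p_{u\to v}$.

Then $\E_\Pi A=a$. We also have $\E_\Pi A^2\le a+a^2$, because $1-p(c)-p(c')\le(1-p(c))(1-p(c'))$. Summing out the color of $v$ shows that the law of $X_{N_v}$ given $\mathcal G_t$ has density $A/a$ with respect to $\Pi$. Hence
$$
\E[A\mid\mathcal G_t]\le a+1.
$$
If $a<2L^2$, Markov's inequality now gives $\P(A\le L^3/4\mid\mathcal G_t)\ge1/2$. The left side is a continuous martingale in $t$. By Doob's inequality, the probability in the claim is at most $2\P(A\le L^3/4)$.

Given $X_v$, the variable $A-1$ counts the empty bins when at most $b+1$ balls are thrown independently into $q-1$ bins. By~\eqref{eq:range} its mean is at least
$$
(q-1)\exp\Bigl(-\frac{b+1}{q-2}\Bigr)\ge\frac{L^3}2.
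$$
The indicators of the empty bins are negatively associated and so satisfy the Chernoff bound~\cite{DR}. Thus $\P(A\le L^3/4)\le e^{-L^3/16}$.
\end{proof}

Let $\mathcal E_v$ be the event that $v$ is active or that $a_v^H(t)<2L^2$ for some $t$. It depends only on the type of $v$ and on the branches that leave $H$ at $v$. Given $X_H$, the events $\mathcal E_v$, $v\in H$, are therefore independent. The conditional probability of $\mathcal E_v$ depends on $X_H$ at most through $X_v$, and by symmetry between the colors it does not depend on $X_v$ either. By~\eqref{eq:active} and Claim~\ref{clm:doob}, it is at most $e^{-L^3/18}$.

At most $2n/L^2\le n/(6L)$ vertices of $H$ have $\deg_H(v)>L^2$. By~\eqref{eq:deg}, the event $\mathcal E_v$ occurs at every other bad vertex of $H$. So if $H$ contains at least $n/(3L)$ bad vertices, then at least $n/(6L)$ of the events $\mathcal E_v$ occur. This has probability at most $2^ne^{-nL^2/108}$. There are at most $(e(b+1))^n\le(eq^2)^n$ choices of $H$, and $2eq^2e^{-L^2/108}\le q^{-7}$. Summing over all sizes from $n$ upwards proves the lemma.
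\end{proof}

\section{The sum-product algorithm contracts for typical observations}

Fix an observation scheme and an outcome of the observations. In this section $\Var_t$, $\Cov_t$ and $\E_t$ refer to a coloring $X$ drawn from $\nu_t$. We write $u\succeq v$ if $u$ is $v$ or a descendant of $v$. In that case $[v,u)$ is the path from $v$ to $u$ with $u$ omitted. Set
$$
\rho_v=\begin{cases}6/L^2,&\text{if $v$ is good},\\ q^2,&\text{if $v$ is bad},\end{cases}
\qquad\qquad\rho(v,u)=\prod_{z\in[v,u)}\rho_z.
$$

\begin{lemma}\label{lem:path}
Let $v\in T$, let $j\ge0$, and let $S$ be the set of descendants of $v$ at distance $j$. For all $t\ge0$ and all functions $f_u:[q]\to\R$,
\begin{equation}\label{eq:path}
\Var_t\Bigl(\E_t\Bigl[\sum_{u\in S}f_u(X_u)\Bigm|X_v\Bigr]\Bigr)\le\sum_{u\in S}\rho(v,u)\Var_tf_u(X_u).
\end{equation}
If $u\in S$ and at most $j/L$ vertices of $[v,u)$ are bad, then $\rho(v,u)\le e^{-6j}$.
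\end{lemma}

\begin{proof}
Consider $j=1$. If $v$ is good and free, apply Lemma~\ref{lem:contract}. If $v$ is pinned, the left side is $0$. If $v$ is bad, use Cauchy--Schwarz, the bound $|S|\le q^2$, and the fact that conditional expectation does not increase variance. The general case follows by induction, using the Markov property of $\nu_t$. For the last statement,
$$
\rho(v,u)\le(q^2)^{j/L}(6/L^2)^{j/2}=(e^2\sqrt6/L)^j\le e^{-6j}.\qedhere
$$
\end{proof}

\subsection{Strong spatial mixing for typical colors}

\begin{proof}[Proof of Theorem~\ref{thm:ssm}]
Let $X\sim\mu$, and for $A\subseteq V$ put $Q(A)=\E\|p_o^{X_A}\|_2^2$. This is increasing in $A$, and the expectation in the theorem equals $2(Q(U)-Q(U\setminus\Delta))$.

Let $d=\dist(o,\Delta)$. Let $S$ be the sphere of radius $d$ around $o$, and let $U'$ be the part of $U$ at distance less than $d$ from $o$. Then $Q(U\setminus\Delta)\ge Q(U')$, and by the Markov property $Q(U)\le Q(U\cup S)=Q(U'\cup S)$.

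Let $S_s$ contain each vertex of $S$ independently with probability $s$, and put $\psi(s)=\E\,Q(U'\cup S_s)$. We have to bound $2(\psi(1)-\psi(0))$. Use the observation scheme on the ball of radius $d$ in which $U'\cup S_s$ is pinned and all other vertices are free. Differentiating the polynomial $\psi$ gives
\begin{equation}\label{eq:russo}
(1-s)\psi'(s)=\E\sum_{u\in S}\sum_{c\in[q]}\Var_0\bigl(\E_0[\mathbf 1_{X_o=c}\mid X_u]\bigr).
\end{equation}

Let $\rho^*=\max_{u\in S}\rho(o,u)$. For a function $f$ on $[q]$, take $f_u(X_u)=\E_0[f(X_o)\mid X_u]$. By~\eqref{eq:path},
$$
\sum_{u\in S}\Var_0f_u(X_u)=\Cov_0\Bigl(f(X_o),\sum_{u\in S}f_u(X_u)\Bigr)\le\Bigl(\rho^*\Var_0f(X_o)\sum_{u\in S}\Var_0f_u(X_u)\Bigr)^{1/2}.
$$
So the left side is at most $\rho^*\Var_0f(X_o)$. Since $\sum_c\Var_0\mathbf 1_{X_o=c}\le1$, the right side of~\eqref{eq:russo} is at most $\E\rho^*$.

If $K<d$, then $\rho^*\le e^{-6d}$ by Lemma~\ref{lem:path}, and in any case $\rho^*\le q^{2d}$. Lemma~\ref{lem:sparse} gives $\E\rho^*\le2e^{-6d}$. Integrating up to $s_0=1-q^{-3d}$, we get $\psi(s_0)-\psi(0)\le6dLe^{-6d}$. Moreover $\psi(1)-\psi(s_0)\le\P(S_{s_0}\ne S)\le q^{-d}$. The theorem follows because $12dLe^{-6d}+2q^{-d}\le Le^{-d}$.
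\end{proof}

\subsection{A weighted bound on the covariance matrix}

For Theorem~\ref{thm:factor} we need to bound the whole covariance matrix of $\nu_t$. Lemma~\ref{lem:path} alone loses a factor exponential in the size of a bad region, while we can afford only a linear one. The next lemma achieves this by measuring distance in a metric that collapses the bad regions.

For $f=(f_v)_{v\in T}$ with $f_v\in\R^q$, write $f(X)=\sum_vf_v(X_v)$, and let $|f_v|$ be the Euclidean norm. Put $D=200(b+2)$.

\begin{lemma}\label{lem:cov}
There is a function $n:T\to\{0,1,2,\dots\}$, determined by the set of bad vertices, such that $n(o)=0$,
\begin{equation}\label{eq:metric}
\dist(o,v)\le K+2n(v)+2\qquad\text{for all }v\in T,
\end{equation}
and the following holds. For all $t\ge0$, all $\gamma\in[0,1]$ and all $\xi=(\xi_v)_{v\in T}$, if $f_v=e^{2\gamma n(v)}\xi_v$, then
\begin{equation}\label{eq:cov}
\Cov_t\bigl(f(X),\xi(X)\bigr)\le D\sum_v\bigl(K+1+n(v)\bigr)e^{2\gamma n(v)}|\xi_v|^2.
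\end{equation}
\end{lemma}

\begin{proof}
Call a downward path \emph{heavy} if at least a fraction $1/L$ of its vertices are bad. A vertex is \emph{wild} if some heavy path starts at it, and \emph{tame} otherwise.

\begin{claim}\label{clm:wild}
A connected set $\Lambda\ni o$ contains at most $\max\{K,|\Lambda|/2\}$ wild vertices.
\end{claim}

\begin{proof}[Proof of Claim~\ref{clm:wild}]
Go through the wild vertices of $\Lambda$ in order of increasing depth. Whenever the current vertex $v$ is not yet covered, select a heavy path starting at $v$. The selected paths are disjoint, because an earlier path that contains a descendant of $v$ must contain $v$.

Let $m$ be their total size. It is at least the number of wild vertices of $\Lambda$. Suppose that $m>|\Lambda|/2$. The union $H$ of $\Lambda$ and the paths is connected, has at most $3m$ vertices, and contains at least $m/L$ bad ones. Hence $m\le|H|\le K$.
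\end{proof}

Delete the edge between every tame vertex other than $o$ and its parent, and call the resulting components \emph{blocks}. Every vertex of a block other than its top vertex is wild. Let $n(v)$ be the number of deleted edges on the path from $o$ to $v$. It takes a single value $n(\beta)$ on each block $\beta$.

Let $\Lambda$ be the union of $\beta$ and the path from $o$ to $\beta$. At most $n(\beta)+1$ vertices of $\Lambda$ are tame, so Claim~\ref{clm:wild} gives $|\Lambda|\le K+2n(\beta)+2$. This proves~\eqref{eq:metric}, and also
\begin{equation}\label{eq:size}
|\beta|\le K+2n(\beta)+2.
\end{equation}

For the moment let $f$ be arbitrary, and put $g_u(X_u)=\E_t[\sum_{z\succeq u}f_z(X_z)\mid X_u]$. If $u$ is tame, then $\rho(u,z)\le e^{-6\dist(u,z)}$ for all $z\succeq u$. Split the sum by levels, and apply Lemma~\ref{lem:path} and then Cauchy--Schwarz:
\begin{equation}\label{eq:tame}
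\Var_tg_u(X_u)\le\Bigl(\sum_{j\ge0}e^{-3j}\Bigl(\sum_{\substack{z\succeq u\\ \dist(u,z)=j}}|f_z|^2\Bigr)^{1/2}\Bigr)^2\le2\sum_{z\succeq u}e^{-3\dist(u,z)}|f_z|^2.
\end{equation}

Now reveal $X$ one block at a time, in order of increasing $n(\beta)$. Let $M_\beta(f)$ be the increment, at block $\beta$, of the Doob martingale of $f(X)$. An \emph{exit} of $\beta$ is a vertex $u\notin\beta$ whose parent $\bar u$ lies in $\beta$. All exits are tame. By the Markov property, $M_\beta(f)$ is obtained from
$$
G_\beta=\sum_{v\in\beta}f_v(X_v)+\sum_{u\text{ exit of }\beta}\E_t[g_u(X_u)\mid X_{\bar u}]
$$
by subtracting its conditional mean given the earlier blocks. Hence $\E_tM_\beta(f)^2\le\Var_tG_\beta$.

The sum defining $G_\beta$ has at most $(b+2)|\beta|$ terms. Write $z\succeq\beta$ if $z$ lies in the subtree of the top vertex of $\beta$. If $u$ is an exit and $z\succeq u$, then $n(z)-n(\beta)\le\dist(u,z)+1$. So Cauchy--Schwarz and~\eqref{eq:tame} give
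\begin{equation}\label{eq:incr}
\E_tM_\beta(f)^2\le2e^3(b+2)\,|\beta|\sum_{z\succeq\beta}e^{-3(n(z)-n(\beta))}|f_z|^2.
\end{equation}

Take $f$ as in the statement, and put $y_z=e^{2\gamma n(z)}|\xi_z|^2$. Since $0\le\gamma\le1$, the sum in~\eqref{eq:incr} is at most
$$
e^{2\gamma n(\beta)}\sum_{z\succeq\beta}e^{-(n(z)-n(\beta))}y_z.
$$
The corresponding sum for $\xi$ is at most the same expression with $e^{-2\gamma n(\beta)}$ in front. Martingale increments at different blocks are orthogonal, so
$$
\Cov_t\bigl(f(X),\xi(X)\bigr)=\sum_\beta\E_t\bigl[M_\beta(f)M_\beta(\xi)\bigr]\le2e^3(b+2)\sum_\beta|\beta|\sum_{z\succeq\beta}e^{-(n(z)-n(\beta))}y_z.
$$
For each $z$ and each $i\le n(z)$ there is exactly one block $\beta$ with $z\succeq\beta$ and $n(\beta)=i$. By~\eqref{eq:size}, the right side is at most $4e^3(b+2)\sum_z(K+2n(z)+2)y_z$. This implies~\eqref{eq:cov}.
\end{proof}

\section{The uniform coloring is a factor of i.i.d.}

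We start from a sample of $\mu$ and extract i.i.d.\ labels from it. We then show that these labels determine the sample.

Let $X\sim\mu$, let $M=\lceil e^{L^3}\rceil$, let $(J_v)_{v\in V}$ be uniform on $[M]$, and let $(B_v)_{v\in V}$ be standard Brownian motions in $\R^q$, all independent. Define $Y_v$ by~\eqref{eq:obs} for all times. For $j\in[M]$ and $0\le t\le\infty$, let $\F^j_t$ be the completed $\sigma$-algebra generated by
\begin{itemize}
\item all the labels $J_v$;
\item the pairs $(X_v,B_v)$ with $J_v<j$;
\item the paths $Y_v$ up to time $t$ with $J_v=j$.
\end{itemize}
Since $Y_v(t)/t\to e_{X_v}$, we have $\F^j_\infty=\F^{j+1}_0$ for $j<M$, and $X$ is $\F^M_\infty$-measurable. When $J_v=j$, put
$$
m_v(t)=\E[e_{X_v}\mid\F^j_t],\qquad W_v(t)=Y_v(t)-\int_0^tm_v(s)\,ds.
$$
Theorem~\ref{thm:factor} rests on the following lemma, in which $\tau=1/(2D)$.

\begin{lemma}\label{lem:window}
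If $j\in[M]$ and $0\le t_0\le t_1\le t_0+\tau$, then $\F^j_{t_1}\subseteq\F^j_{t_0}\vee\sigma(W)$ up to null sets.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
The processes $W_v$ with $J_v=j$ are continuous $(\F^j_t)$-martingales with the same quadratic covariations as the $B_v$. By L\'evy's characterization, conditionally on $\F^j_0$ they are independent standard Brownian motions. (This is the innovation theorem of filtering theory.) The processes $W_v$ with $J_v<j$ are $\F^j_0$-measurable. It follows that the labels $Z_v=(J_v,W_v)$, $v\in V$, are i.i.d.

We have $\F^1_0=\sigma(J)$. Applying Lemma~\ref{lem:window} to consecutive intervals of length $\tau$ gives $\F^j_\infty\subseteq\F^j_0\vee\sigma(W)$. By induction on $j$, we get $X=\varphi(Z)$ almost surely for some measurable $\varphi$.

The construction singles out no vertex, so the joint law of $(X,Z)$ is invariant under every automorphism $g$. Hence $\varphi(gZ)=gX=g\varphi(Z)$ almost surely.
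\end{proof}

It remains to prove Lemma~\ref{lem:window}. In a finite ball, the observations are a smooth function of the innovations. We show that this function depends mostly on nearby innovations, uniformly in the size of the ball.

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Fix $o\in V$ and $c\in[q]$, and let
$$
F=\mathbf 1_{J_o=j}\,\tanh\bigl(Y_o(t_1)_c\bigr).
$$
Since $o$, $c$ and $t_1\in[t_0,t_0+\tau]$ are arbitrary, it is enough to show that $F$ is measurable with respect to $\F^j_{t_0}\vee\sigma(W)$.

\medskip\noindent\emph{Finite balls.}
Let $T_R$ be the ball of radius $R$ around $o$. Call $v\in T_R$ pinned, active or free according as $J_v<j$, $J_v=j$ or $J_v>j$. This is an observation scheme in the sense of Section~\ref{sec:sp}. For active $v$, let $m^R_v(t)$ be the mean of $e_{X_v}$ under its posterior $\nu_t$, and let
$$
W^R_v(t)=Y_v(t)-\int_0^tm^R_v(s)\,ds.
$$
The Brownian motions at the pinned vertices carry no information about $X$. So martingale convergence gives, for each fixed $v$,
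\begin{equation}\label{eq:conv}
\E\Bigl[\mathbf 1_{J_v=j}\int_{t_0}^{t_1}|m^R_v(s)-m_v(s)|^2\,ds\Bigr]\longrightarrow0\qquad\text{as }R\to\infty.
\end{equation}

Let $\omega_R$ denote the observations in $T_R$ up to time $t_0$. From here on, $W^R$ and $W$ stand for the increments of these processes on $[t_0,t_1]$ at the active vertices. Given $\omega_R$, the process $W^R$ is a standard Brownian motion, again by L\'evy's characterization.

For fixed types and pinned colors, the vector $m^R(t)$ is a smooth function of $Y(t)$ with bounded derivatives. Its Jacobian is the covariance matrix $\Gamma_t$ of $(e_{X_v})_{v\text{ active}}$ under $\nu_t$. The integral equation $dY=m^R(Y)\,dt+dw$ therefore has a unique solution for every continuous path $w$, and the solution is Lipschitz and differentiable in $w$. Thus
$$
F=\Psi_R(\omega_R,W^R),
$$
where $\Psi_R$ is defined for all continuous paths and $|\Psi_R|\le1$.

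\medskip\noindent\emph{The gradient is localized.}
Write the derivative of $\Psi_R(\omega_R,\cdot)$ at $W^R$, in a Cameron--Martin direction $h$, as $\sum_v\int_{t_0}^{t_1}\langle\xi_v(s),\dot h_v(s)\rangle\,ds$. The linearized equation is $\dot\eta=\Gamma_s\eta+\dot h$ with $\eta(t_0)=0$, and $\Gamma_s$ is symmetric. Hence $\xi$ solves the adjoint equation
$$
\dot\xi(s)=-\Gamma_s\xi(s),
$$
where $\xi(t_1)$ is supported at $o$ and has norm at most $1$. We set $\xi_v=0$ at the vertices that are not active.

Take $n(\cdot)$ from Lemma~\ref{lem:cov}; it does not depend on time. For $0\le u\le t_1-t_0$, let $\gamma(u)=1-Du\in[1/2,1]$, and put
$$
y_v(u)=e^{2\gamma(u)n(v)}|\xi_v(t_1-u)|^2.
$$
By~\eqref{eq:cov},
$$
\frac d{du}\sum_vy_v\le-2D\sum_vn(v)y_v+2D\sum_v\bigl(K+1+n(v)\bigr)y_v=2D(K+1)\sum_vy_v.
$$
Since $\sum_vy_v(0)\le1$ and $2D\tau=1$, we obtain $\sum_ve^{n(v)}|\xi_v(s)|^2\le e^{K+1}$ for all $s\in[t_0,t_1]$. By~\eqref{eq:metric},
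$$
\sum_ve^{\dist(o,v)/2}|\xi_v(s)|^2\le e^{3K/2+2}.
$$
Lemma~\ref{lem:sparse} and $\tau\le1$ now give, for every $R$,
\begin{equation}\label{eq:grad}
\E\sum_ve^{\dist(o,v)/2}\int_{t_0}^{t_1}|\xi_v(s)|^2\,ds\le2e^2.
\end{equation}

\medskip\noindent\emph{Passing to the infinite tree.}
Fix $r\ge1$ and $\varepsilon\in(0,1)$, and let $R>r$. Let $W'$ be a fresh Brownian motion on the active vertices of $T_R$. Define
$$
\widetilde\Psi_R(\omega,w)=\E_{W'}\Psi_R(\omega,w'),\qquad
w'_v=\begin{cases}\sqrt{1-\varepsilon}\,w_v+\sqrt\varepsilon\,W'_v,&\text{if }v\in T_r,\\ W'_v,&\text{otherwise.}\end{cases}
$$
This function depends only on the coordinates of $w$ in $T_r$.

Expand $\Psi_R(\omega_R,\cdot)$ in Wiener chaos (see~\cite[Chapter~1]{Nualart}). Let $\Psi_{k,k'}$ be the component of degree $k$ in the coordinates inside $T_r$ and degree $k'$ in those outside. Passing to $\widetilde\Psi_R$ multiplies this component by $\lambda=(1-\varepsilon)^{k/2}\mathbf 1_{k'=0}$, and $(1-\lambda)^2\le\varepsilon k+k'$. The sums $\sum k\|\Psi_{k,k'}\|_2^2$ and $\sum k'\|\Psi_{k,k'}\|_2^2$ are the mean squared norms of the gradient inside and outside $T_r$, respectively. So~\eqref{eq:grad} yields
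\begin{equation}\label{eq:approx}
\E\bigl|F-\widetilde\Psi_R(\omega_R,W^R)\bigr|^2\le2e^2\bigl(\varepsilon+e^{-r/2}\bigr).
\end{equation}

Shifting a Brownian motion by $h$ changes its law by at most $\|\dot h\|_{L^2}/2$ in total variation, by the Cameron--Martin formula and Pinsker's inequality. As $|\Psi_R|\le1$, for all $\omega$, all $w$ and all Cameron--Martin paths $h$,
$$
\bigl|\widetilde\Psi_R(\omega,w+h)-\widetilde\Psi_R(\omega,w)\bigr|^2\le\frac1\varepsilon\sum_{v\in T_r\text{ active}}\ \int_{t_0}^{t_1}|\dot h_v(s)|^2\,ds.
$$
Apply this with $w=W^R$ and $h=W-W^R$, so that $\dot h=m^R-m$. By~\eqref{eq:conv}, the right side tends to $0$ in mean as $R\to\infty$. Together with~\eqref{eq:approx}, this gives
$$
\limsup_{R\to\infty}\ \E\bigl|F-\widetilde\Psi_R(\omega_R,W)\bigr|^2\le2e^2\bigl(\varepsilon+e^{-r/2}\bigr).
$$
Each $\widetilde\Psi_R(\omega_R,W)$ is measurable with respect to $\F^j_{t_0}\vee\sigma(W)$. Letting $\varepsilon\to0$ and $r\to\infty$ shows that $F$ is too.
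\end{proof}

\end{document}
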